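# StoP and GraD Trim the Data: The Exact Price of a Growing Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study the rule $\gamma_k=\min\{p_k,\tau\gamma_{k-1}\}$, with which StoP and GraD (Horváth et al., 2022) restrain an adaptive step size $p_k$. We ask which objective such a method minimizes. We show that, for any choice of $p_k$, a method with diminishing step sizes can only converge to a minimizer of the loss with a fraction $1-1/\tau$ of the minibatches deleted, and that every such deletion can be approached. For smooth strongly convex problems, this yields the exact worst-case error $\sigma\sqrt{\tau-1}/(L-\tau(L-\mu))$ and the critical growth factor $L/(L-\mu)$. The usual choice of one doubling per epoch keeps the error at the statistical level for every batch size. For constant step size multipliers, we give counterexamples to the last-iterate bounds stated for StoP and GraD, and replace them by a bound on the time needed to reach a neighbourhood that shrinks with the multiplier. Finally, for overparameterized models, we prove that slow growth gives linear convergence for every momentum parameter, with no upper bound on the step size.

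## 1 Introduction

We study the stochastic optimization problem
$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_\xi[F(x,\xi)]\big\},\qquad F(x,\xi):=\frac1n\sum_{i=1}^n f(x,\xi_i),\tag{1}$$
where $\xi=(\xi_1,\dots,\xi_n)$ is a minibatch. At iteration $k$ we draw an independent copy $\xi^k$ of $\xi$, and compute the gradients $g_i^k=\nabla f(x^k,\xi_i^k)$ and their average $g^k$. Our methods have the form
$$x^{k+1}=x^k-(1-\beta)\alpha_kg^k+\beta(x^k-x^{k-1}),\qquad x^0=x^1,\tag{2}$$
with momentum $\beta\in[0,1)$. The case $\beta=0$ is SGD.

Classical theory (Robbins and Monro, 1951) fixes $\alpha_k$ before $\xi^k$ is drawn. Stochastic line search (Vaswani et al., 2019) and the stochastic Polyak step size SPS (Loizou et al., 2021) compute it from $\xi^k$. So do the two rules of Horváth et al. (2022),
$$p_k^{\mathrm{StoP}}=\frac{2(F(x^k,\xi^k)-\ell(\xi^k))}{\|g^k\|^2},\qquad p_k^{\mathrm{GraD}}=\frac1L\cdot\frac{\frac1n\sum_i\|g_i^k\|^2}{\|g^k\|^2},$$
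where $\ell$ is a lower bound on the loss and $L$ is the smoothness constant.

This dependence creates a bias that survives a decreasing multiplier (Orvieto et al., 2022; Vaswani et al., 2022). Known remedies make the step size monotone (Orvieto et al., 2022; Jiang and Stich, 2023) or send its upper bound to zero (Zhang et al., 2026). RMSProp and Adam have a related bias (Reddi et al., 2018), whose upper bounds shrink as the second-moment average slows down (Défossez et al., 2022).

Implementations often use a different device, **a cap on the growth of the step size**, shown in Algorithm 1. Loizou et al. (2021), Horváth et al. (2022) and Oikonomou and Loizou (2025) all run it with $\tau=2^{n/N}$, where $N$ is the number of data points. Oikonomou and Loizou (2026) report that the cap determines over 98% of the steps in a ResNet run, and note that this heuristic has no guarantees. The only analysis without interpolation that we know of is in Section 4.4 of Horváth et al. (2022), and we show below that its two bounds fail.

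> **Algorithm 1: StoP and GraD with a growth cap**
>
> **Input:** $x^1$, $\beta$, growth factor $\tau>1$, multipliers $\eta_0\ge\eta_1\ge\dots>0$, initial value $\gamma_0\ge1/L$, optional ceiling $\bar\gamma\in[1/L,\infty]$.
>
> **For** $k=1,2,\dots$: draw $\xi^k$, set $\gamma_k=\min\{p_k,\ \tau\gamma_{k-1},\ \bar\gamma\}$, and apply (2) with $\alpha_k=\eta_k\gamma_k$.

## 2 Contributions

We ask what Algorithm 1 minimizes, and how large $\tau$ may be. The starting point is that a step size which drops on one minibatch needs many iterations to recover. It can therefore discount only a limited share of the data. We obtain the following results.

- **Trimming:** We identify the possible limits of all methods with a growth cap. They are the minimizers of trimmed objectives (Theorem 1).
- **Exact neighbourhood:** We compute the worst-case asymptotic error, including its constant, and show that StoP and GraD come arbitrarily close to it (Theorem 2). If the growth factors tend to $1$, convergence is exact. This needs neither monotone step sizes nor bounded iterates.
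- **Constant multipliers:** With no ceiling, StoP and GraD reach a neighbourhood of squared radius proportional to $\eta$ in logarithmic time (Theorem 3). They need not stay there (Theorem 4).
- **Momentum:** Under overparameterization, slow growth gives linear convergence for every $\beta<1$. The condition number and $1/(1-\beta)$ enter the complexity additively (Theorem 5).
- **The practical rule:** With $\tau=2^{n/N}$, the bias is at most of order $1/\sqrt N$ for every batch size (Corollary 6).

## 3 Notations and Assumptions

We assume the following throughout, and write $\kappa=L/\mu$.

**Assumption 1 (Smoothness and convexity).** Almost surely, each $f(\cdot,\xi_i)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex, with minimizer $x^\star$.

**Assumption 3 (Noise at the solution).** The vector $s=\nabla F(x^\star,\xi)$ satisfies $\sigma^2:=\mathbb E\|s\|^2<\infty$.

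The samples inside one minibatch may be dependent, as happens when the data are split into fixed minibatches. We write $\mathcal F_k$ for the information available after iteration $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. The minibatch $\xi^k$ is independent of $\mathcal F_{k-1}$.

**Definition 1 (Capped step sizes).** Step sizes are *$\tau$-capped* if $\alpha_0>0$ is deterministic, $\alpha_k$ is $\mathcal F_k$-measurable, and $0\le\alpha_k\le\tau\alpha_{k-1}$.

**Definition 2 (Trimmed objectives).** Let $\mathcal W_\tau$ be the set of functions $w(\xi)$ with $0\le w\le\tau$ and $\mathbb Ew=1$. For $w\in\mathcal W_\tau$, put $f_w(x)=\mathbb E[w(\xi)F(x,\xi)]$.

If we keep a minibatch with probability $w(\xi)/\tau$, we delete a fraction $1-1/\tau$ of all minibatches, and $f_w$ is the mean loss of the rest.

When we discuss Algorithm 1, we take $\ell(\xi)\le\frac1n\sum_i\inf_xf(x,\xi_i)$ and assume that
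$$\nu:=\mathbb E[F(x^\star,\xi)-\ell(\xi)]<\infty.$$
For GraD, $\ell$ appears only in the analysis. We call the problem *overparameterized* if $\nu=0$. We set $p_k=\infty$ when $g^k=0$.

Jensen's inequality and the bound $\|\nabla h\|^2\le2L(h-\inf h)$ for $L$-smooth $h$ give $1/L\le p_k^{\mathrm{GraD}}\le p_k^{\mathrm{StoP}}$ and $\sigma^2\le2L\nu$. Hence both methods satisfy
$$\frac{\eta_k}{L}\le\alpha_k\le\tau\alpha_{k-1},\qquad\alpha_k\|g^k\|^2\le2\eta_k\big(F(x^k,\xi^k)-\ell(\xi^k)\big).\tag{3}$$

## 4 The Exact Price of a Growing Step Size

This section states our results and compares them with earlier ones. The proofs are in the supplementary materials.

### 4.1 Capped Step Sizes Trim the Data

We first separate bias from noise by considering the Robbins–Monro event
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{RM}$$
For Algorithm 1, this event is certain if $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $\bar\gamma<\infty$. None of our upper bounds depends on the value of $\bar\gamma$.

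**Theorem 1.** *Run (2) with any $\beta\in[0,1)$ and any $\tau$-capped step sizes. Almost surely on (RM), the following two statements hold.*

*(a) If $x^k$ converges, its limit minimizes $f_w$ for some $w\in\mathcal W_\tau$.*

*(b) Let $C$ be a fixed nonempty compact convex set, with projection $\Pi$, such that $\langle\nabla f_w(x),x-\Pi x\rangle>0$ for all $x\notin C$ and $w\in\mathcal W_\tau$. Then $\operatorname{dist}(x^k,C)\to0$.*

*For $\beta=0$, there is also a converse.*

*(c) For every $w\in\mathcal W_\tau$ and integer $J\ge1$, there are $\tau$-capped step sizes satisfying (RM) for which $x^k$ converges almost surely to the minimizer of $f+J(1-1/\tau)f_w$.*

As $J\to\infty$, the limit in (c) tends to the minimizer of $f_w$ whenever that minimizer is unique. Thus (a) is sharp for each individual problem whose trimmed objectives have unique minimizers.

The theorem does not use the formula for $p_k$. It also covers a line search started from $\tau\alpha_{k-1}$, and RMSProp with a scalar step size, for which $\tau=\beta_2^{-1/2}$.

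### 4.2 The Exact Neighbourhood and the Critical Growth Factor

Define
$$\mu_\tau=L-\tau(L-\mu),\qquad R_\tau=\begin{cases}\sigma\sqrt{\tau-1}/\mu_\tau&\text{if }\mu_\tau>0,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 2.** *(a) For any $\beta\in[0,1)$ and any $\tau$-capped step sizes, almost surely on (RM),*
$$\limsup_{k\to\infty}\|x^k-x^\star\|\le R_\tau.$$

*(b) Let $0<\mu\le L$, $\sigma>0$, $\tau>1$ and $R<R_\tau$. There is a one-dimensional least-squares problem with constants $\mu,\sigma$ and smoothness at most $L$ for which the following holds. With $\beta=0$, a suitable finite ceiling and suitable multipliers, StoP and GraD both satisfy (RM) and converge almost surely to a point farther than $R$ from $x^\star$.*

The worst-case error is therefore exactly $R_\tau$. It is finite if and only if
$$\tau<\frac{\kappa}{\kappa-1}.$$
Beyond this threshold, the deleted minibatches can carry all the curvature. The example in (b) uses fixed minibatches of size two. For StoP, it also works with $n=1$.

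The proof of (a) uses the cap only for large $k$. Consequently, if $\alpha_k\le\tau_k\alpha_{k-1}$ for a deterministic sequence $\tau_k\to1$, then **$x^k\to x^\star$ almost surely on (RM)**. The factors $\tau_k$ may approach $1$ arbitrarily slowly, and the momentum may stay constant. In comparison, the exact convergence results of Oikonomou and Loizou (2025) use monotone step sizes and assume bounded iterates. Those of Zhang et al. (2026) use a vanishing ceiling and summable momentum parameters.

### 4.3 Constant Multipliers Without a Ceiling

Now let $\eta_k\equiv\eta$ and $\beta=0$. When the infimum of $p_k$ is $1/L$, the analysis of Horváth et al. (2022) uses $\gamma_0=1/L$ and $\tau=1+\eta/(2\kappa)$, with $\eta=1$ for StoP and $\eta=1/2$ for GraD.

**Theorem 3.** *Run Algorithm 1 with $\beta=0$, $\eta\in(0,1]$, $\tau\le1+\eta/(2\kappa)$ and any $\bar\gamma\le\infty$. Let $0<R<\|x^1-x^\star\|$ satisfy $\omega:=4\eta\nu/(\mu R^2)<1$, and let $K_R$ be the first $k$ with $\|x^{k+1}-x^\star\|\le R$. Then*
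$$\mathbb E[K_R]\le\frac{2\kappa}{\eta(1-\omega)}\left(1+2L\gamma_0+\log\frac{\|x^1-x^\star\|^2}{R^2}\right).$$

For $\eta=1$, the critical squared radius $4\nu/\mu$ is the one that Horváth et al. (2022) state for StoP. Theorem 3 also shows that this radius decreases with $\eta$, whereas they expected a neighbourhood of fixed size.

Without a growth cap, the bounds of Loizou et al. (2021) and Zhang et al. (2026) have squared radius $2L\bar\gamma\nu/\mu$. This does not decrease with $\eta$, and it is infinite without a ceiling. Their bounds concern the last iterate, while ours concerns the first entrance. The next result shows that the cap alone cannot give a last-iterate bound.

**Theorem 4.** *Take $\beta=0$, $\bar\gamma=\infty$, $\gamma_0=1/L$ and $\tau=1+\eta/(2\kappa)$, with $\eta=1$ for StoP and $\eta=1/2$ for GraD. For either method and any $B>0$, there are a quadratic problem with independent samples, $\mu=1$, $L\le2$ and $\nu=1/2$, a starting point with $\|x^1-x^\star\|\le1$, and an index $K$ such that $\mathbb E\|x^{K+1}-x^\star\|^2>B$.*

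On these examples, the two theorems in Section 4.4 of Horváth et al. (2022) would give the bounds $3$ and $17$. In their proofs, the noise term of iteration $t$ carries a factor $\tau^t$. When the recursion is unrolled up to iteration $k$, this term is contracted $t$ times instead of $k-1-t$ times.

In our examples, the step size grows for a long time while the iterate is close to $x^\star$, and then throws it far away. Local instability of the Polyak step size with an underestimated optimal value was shown by Orabona and D'Orazio (2025).

### 4.4 Combination with Momentum: Every $\beta$ Is Admissible

GraD with momentum performs best in the experiments of Horváth et al. (2022), but their theorem for it freezes the scaling at a constant. We analyze the adaptive method.

**Theorem 5.** *Let $\nu=0$. Run Algorithm 1 with any $\beta\in[0,1)$, constant $\eta\le1/2$ and any $\bar\gamma\le\infty$. Put $\rho=\min\{1-\beta,\eta/\kappa\}$ and suppose that $\log\tau\le\rho/6400$. For every $\zeta\in(0,1/2)$, with probability at least $1-2\zeta$,*
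$$\|x^{K+1}-x^\star\|^2\le\frac{21}{1-\beta}\Big(\frac{L\gamma_0}{\zeta}\Big)^{263}e^{-\rho K/24}\,\|x^1-x^\star\|^2\qquad\text{for all }K\ge0.$$

We have not optimized the constants. For $\eta=1/2$, relative accuracy $\varepsilon$ takes
$$\mathcal O\left(\Big(\kappa+\frac1{1-\beta}\Big)\log\frac{L\gamma_0}{(1-\beta)\zeta\varepsilon}\right)$$
iterations.

StoP with $\eta=1/2$ and no growth cap is the method MomSPS$_{\max}$ of Oikonomou and Loizou (2025). Their analysis requires $\beta<1/(2L\bar\gamma-1)$, which leaves no momentum as $\bar\gamma\to\infty$. Zhang et al. (2026) allow every $\beta$, but need $\eta=\mathcal O(1-\beta)$, and their iteration bound scales as $\kappa/(1-\beta)^2$. Wang et al. (2023) obtain $\kappa/(1-\beta)$ for a related method.

Other results for arbitrary momentum use monotone step sizes (Vaswani et al., 2020) or change the Polyak formula (Gower et al., 2025). Theorem 5 keeps the formula and the size of the step, and lets the step size increase.

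## 5 Examples

### 5.1 Mean Estimation: An Exactly Solvable Case

Let $F(x,\xi)=\frac12\|x-\xi\|^2$. The trimmed minimizers form the set $C=\{\mathbb E[w\xi]:w\in\mathcal W_\tau\}$. This is the zonoid trimmed region of Koshevoy and Mosler (1997) at level $1/\tau$.

For every $m\in C$ we have $\langle x-m,x-\Pi x\rangle\ge\|x-\Pi x\|^2$. By Theorem 1(b), every capped method approaches $C$ on (RM). By Theorem 1(c), no smaller closed set has this property.

### 5.2 Finite Sums: One Doubling per Epoch

**Corollary 6.** *Let $f=\frac1N\sum_{j=1}^Nf_j$ with $N>\kappa$, and let each minibatch consist of $n\le N$ independent uniform samples. Put $\sigma_1^2=\frac1N\sum_j\|\nabla f_j(x^\star)\|^2$ and $G_1=\max_j\|\nabla f_j(x^\star)\|$. For any $2^{n/N}$-capped step sizes, almost surely on (RM),*
$$\limsup_k\|x^k-x^\star\|\le\frac{\sigma_1}{\mu(\sqrt N-\sqrt\kappa)}.$$
*If $N>n\kappa$, the bound $nG_1/(\mu(N-n\kappa))$ also holds.*

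The batch size cancels in the first bound. What remains is the usual scale $\sigma_1/(\mu\sqrt N)$ of the statistical error of $x^\star$ itself. For $n=1$, the deleted mass is $N(1-2^{-1/N})<\log2$ samples, which is less than one data point.

The scaling in $N$ cannot be relaxed. Take $n=1$ and $\tau=N/(N-m)$ for an integer $1\le m<N$. The StoP example of Theorem 2(b) is then a sum of $N$ losses, and its bias can approach $R_\tau\ge\sqrt m\,\sigma_1/(\mu\sqrt N)$. A uniform guarantee at the statistical level thus requires $m$, and hence the growth per epoch, to stay bounded.

## 6 Conclusion

A growth cap lets an adaptive step size discard a fraction $1-1/\tau$ of the data, and no more. This determines the worst-case bias of StoP and GraD and explains the scaling of the standard smoothing rule. The cap also gives guarantees without a ceiling and with arbitrary momentum.

Two questions remain. We do not know whether the growth factor in Theorem 5 must depend on $\kappa$. We also do not know the exact worst-case bias of GraD when the samples inside each minibatch are independent.

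# Supplementary Materials

## A Proofs

### A.1 Preliminaries

We translate so that $x^\star=0$. We use the standard reformulation of momentum (see Sebbouh et al., 2021). Put
$$u_k=\alpha_kg^k,\qquad y_k=\frac{x^k-x^{k-1}}{1-\beta},\qquad z_k=x^k+\beta y_k.$$
Then (2) becomes
$$y_{k+1}=\beta y_k-u_k,\qquad z_{k+1}=z_k-u_k.\tag{4}$$

For real $t$ and $Y$, we have $\alpha_kY=\alpha_kt-\alpha_k(t-Y)$. The cap therefore gives
$$\alpha_kY\ \ge\ t(\alpha_k-\alpha_{k-1})+\alpha_{k-1}\big(t-\tau(t-Y)_+\big).\tag{5}$$
Comparing a step size with one known in advance is a familiar idea (Ward et al., 2019). The free level $t$ is what makes the comparison sharp here.

For an integrable $Y(\xi)$, let $\mathsf T[Y]=\inf_{w\in\mathcal W_\tau}\mathbb E[wY]$ and $q(Y)=\inf\{t:\mathbb P(Y\le t)\ge1/\tau\}$. We need the formula of Rockafellar and Uryasev (2000):
$$\mathsf T[Y]=t-\tau\,\mathbb E(t-Y)_+\qquad\text{at }t=q(Y).\tag{6}$$
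Indeed, $\mathbb E[wY]=t-\mathbb E[w(t-Y)]$ is at least the right-hand side. Equality holds when $w$ equals $\tau$ on $\{Y<t\}$, zero on $\{Y>t\}$, and a suitable constant on $\{Y=t\}$.

In particular, the infimum is attained and $q(Y)\ge\mathsf T[Y]$. The definitions also give
$$|\mathsf T[Y]-\mathsf T[Y']|\le\tau\,\mathbb E|Y-Y'|,\qquad|q(Y)-q(Y')|\le\operatorname{ess\,sup}|Y-Y'|.\tag{7}$$

We use two classical results.

- *Robbins and Siegmund (1971).* Suppose that nonnegative $\mathcal F_{k-1}$-measurable variables satisfy $\mathbb E_kV_{k+1}\le V_k+B_k(1+V_k)-D_k$. Then, almost surely on $\{\sum B_k<\infty\}$, $V_k$ converges and $\sum D_k<\infty$.
- *Ville's inequality.* A nonnegative supermartingale ever exceeds $1/\zeta$ times its initial value with probability at most $\zeta$.

### A.2 Proof of Theorem 1

**Part (a).** Fix $v,x\in\mathbb Q^d$. Let $Y=\langle v,\nabla F(x,\xi)\rangle$, let $Y_k$ be its value at $\xi^k$, and let $t=q(Y)$. By (5) and (6),
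$$\sum_{k\le K}\alpha_kY_k\ge t(\alpha_K-\alpha_0)+\mathsf T[Y]\sum_{k\le K}\alpha_{k-1}+M_K.$$
Here $M_K$ is a martingale whose $k$-th conditional variance is at most a constant times $\alpha_{k-1}^2$. It converges almost surely on (RM), simultaneously for all rational $v$ and $x$.

Suppose that $x^k\to\bar x$. Then $z_k\to\bar x$, and by (4) the left-hand side is at most
$$\langle v,z_1-z_{K+1}\rangle+L\|v\|\sum_{k\le K}\alpha_k\|x^k-x\|.$$
Dividing by $\sum_{k\le K}\alpha_k\to\infty$ gives $\mathsf T[Y]\le L\|v\|\|\bar x-x\|$. By (7), this extends to all real $v$ and $x$.

At $x=\bar x$, it says that $\min_w\langle v,\nabla f_w(\bar x)\rangle\le0$ for every $v$. The set $\{\nabla f_w(\bar x):w\in\mathcal W_\tau\}$ is convex and compact, since $\mathcal W_\tau$ is convex and weakly compact in $L^2$. By separation, it contains $0$.

**Part (b).** Fix $r>0$ and let $\phi(x)=\frac12(\operatorname{dist}(x,C)-r)_+^2$. This is half the squared distance to a convex set, so $\nabla\phi$ is $1$-Lipschitz and $\|\nabla\phi\|^2=2\phi$.

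For $x\notin C$, let $e(x)$ be the unit vector in the direction $x-\Pi x$. The function $x\mapsto\mathsf T[\langle e(x),\nabla F(x,\xi)\rangle]$ is continuous and positive outside $C$. It is thus at least some $3\delta>0$ on the compact set $\{\operatorname{dist}(\cdot,C)=r\}$. By convexity of $F$, it is nondecreasing along outward normal rays. With $Y(x)=\langle\nabla\phi(x),\nabla F(x,\xi)\rangle$, we conclude that
$$\mathsf T[Y(x)]\ge3\delta\|\nabla\phi(x)\|\qquad\text{for all }x.$$

Choose $M$ with $\tau\,\mathbb E[\|s\|\mathbf 1_{\|s\|>M}]\le\delta$, and define
$$\tilde Y(x)=\big\langle\nabla\phi(x),\ \nabla F(x,\xi)-s\mathbf 1_{\|s\|>M}\big\rangle,\qquad t(x)=q(\tilde Y(x)).$$
By (7), $t(x)\ge\mathsf T[\tilde Y(x)]\ge2\delta\|\nabla\phi(x)\|\ge0$. Applying (6) to $\tilde Y(x)$ and then replacing $\tilde Y$ by $Y$ gives
$$t(x)-\tau\,\mathbb E(t(x)-Y(x))_+\ge\delta\|\nabla\phi(x)\|.\tag{8}$$

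Below, $A$ denotes a finite deterministic constant that may change from line to line. The truncated gradient in $\tilde Y$ is $L$-Lipschitz and has norm at most $M+L\|x\|$. Hence (7) gives
$$|t(x')-t(x)|\le A(1+\|x\|+\|x'-x\|)\|x'-x\|.$$

Consider the Lyapunov function
$$V_k=\phi(z_k)+\alpha_{k-1}t(z_k)+\|y_k\|^2.$$
Let $Y_k$ be the value of $Y(z_k)$ at $\xi^k$. From (4) and $\|g^k-\nabla F(z_k,\xi^k)\|\le L\|y_k\|$, we get
$$\begin{aligned}
\phi(z_{k+1})&\le\phi(z_k)-\alpha_kY_k+\tfrac{1-\beta}2\|y_k\|^2+\tfrac{L^2\alpha_k^2}{1-\beta}\phi(z_k)+\tfrac12\|u_k\|^2,\\
\alpha_kt(z_{k+1})&\le\alpha_kt(z_k)+A\alpha_k(1+\|z_k\|+\|u_k\|)\|u_k\|,\\
\|y_{k+1}\|^2&\le\beta\|y_k\|^2+\tfrac1{1-\beta}\|u_k\|^2.
\end{aligned}$$
Moreover, $\alpha_k\le\tau\alpha_{k-1}$ and $\|z_k\|^2+\mathbb E_k\|g^k\|^2\le A(1+V_k)$. Add the three inequalities, and apply (5) with $t=t(z_k)$ followed by (8):
$$\mathbb E_kV_{k+1}\le V_k+A(\alpha_{k-1}^2+\alpha_{k-1}^3)(1+V_k)-\delta\alpha_{k-1}\|\nabla\phi(z_k)\|-\tfrac{1-\beta}2\|y_k\|^2.$$

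By the Robbins–Siegmund theorem, almost surely on (RM), $V_k$ converges, $y_k\to0$, and $\sum\alpha_{k-1}\|\nabla\phi(z_k)\|<\infty$. Then $z_k$ is bounded, so $\alpha_{k-1}t(z_k)\to0$ and $\phi(z_k)$ converges. Its limit is zero because $\sum\alpha_k=\infty$. Thus $\limsup\operatorname{dist}(x^k,C)\le r$. Let $r\to0$ along a sequence.

**Part (c).** Independently of the past, mark $\xi^k$ as *kept* with probability $w(\xi^k)/\tau$. Set $\gamma_0=1/L$ and
$$\gamma_k=\begin{cases}\min\{\tau\gamma_{k-1},\tau^J/L\}&\text{if }\xi^k\text{ is kept},\\1/L&\text{otherwise,}\end{cases}\qquad\eta_k=\frac{\tau^{-J}}{2(k+1)}.\tag{9}$$
The step sizes $\alpha_k=\eta_k\gamma_k$ are $\tau$-capped, satisfy (RM), and are at most $1/(2L)$.

For $k\ge J$,
$$L\gamma_k=1+\sum_{j=1}^J(\tau^j-\tau^{j-1})\,\mathbf 1\{\xi^{k-j+1},\dots,\xi^k\text{ are all kept}\}.$$
Given $\xi^k$, the $j$-th event has probability $w(\xi^k)\tau^{-j}$. Therefore
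$$\mathbb E[L\gamma_k\mid\xi^k]=1+J(1-1/\tau)\,w(\xi^k).$$

Let $\bar x$ minimize $f+J(1-1/\tau)f_w$. For $k\ge J$, the vectors $\gamma_k\nabla F(\bar x,\xi^k)$ have mean zero and bounded variance. They are independent within each residue class modulo $J$. Hence the tails $S_k=\sum_{j\ge k}\alpha_j\nabla F(\bar x,\xi^j)$ exist and tend to zero almost surely.

Put $e_k=x^k-\bar x$, $v_k=e_k-S_k$ and $D_k=g^k-\nabla F(\bar x,\xi^k)$, so that $v_{k+1}=v_k-\alpha_kD_k$. Write $\langle D_k,e_k\rangle=a_k\|e_k\|^2$, with $a_k=\mu$ if $e_k=0$. Then $0\le a_k\le L$ and $\mathbb E_ka_k\ge\mu$.

Cocoercivity gives $\|D_k\|^2\le La_k\|e_k\|^2$. Also, $2\langle D_k,S_k\rangle\le\|D_k\|^2/(2L)+2L\|S_k\|^2$ and $\|e_k\|^2\ge\frac12\|v_k\|^2-\|S_k\|^2$. These yield
$$\begin{aligned}\|v_{k+1}\|^2&\le\|v_k\|^2-\alpha_ka_k\|e_k\|^2+2L\alpha_k\|S_k\|^2\\&\le e^{-\eta_ka_k/(2L)}\|v_k\|^2+3\tau^J\eta_k\|S_k\|^2.\end{aligned}$$

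The martingale $\sum\eta_k(a_k-\mathbb E_ka_k)$ converges. So there is an almost surely finite $B$ such that $\sum_{j=k}^K\eta_ja_j\ge\mu\sum_{j=k}^K\eta_j-B$ for all $k\le K$. Unrolling the recursion, with $\sum\eta_k=\infty$ and $S_k\to0$, gives $v_k\to0$. Hence $x^k\to\bar x$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Assume that $\mu_\tau>0$. For $x\ne0$, let $a=\langle\nabla F(x,\xi)-s,x\rangle/\|x\|^2$. Then $0\le a\le L$ and $\mathbb Ea\ge\mu$. For $w\in\mathcal W_\tau$,
$$\langle\nabla f_w(x),x\rangle\ge\mathbb E[wa]\,\|x\|^2-\|\mathbb E[ws]\|\,\|x\|.\tag{10}$$
Since $\tau-w$ is nonnegative and has mean $\tau-1$,
$$\mathbb E[wa]=\tau\,\mathbb Ea-\mathbb E[(\tau-w)a]\ge\tau\mu-(\tau-1)L=\mu_\tau.$$
Since $w^2\le\tau w$, we have $\operatorname{Var}(w)\le\tau-1$. Together with $\mathbb Es=0$, this gives
$$\|\mathbb E[ws]\|=\|\mathbb E[(w-1)s]\|\le\sigma\sqrt{\tau-1}.$$
So Theorem 1(b) applies to the ball of radius $R_\tau$.

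**Part (b).** First let $\mu_\tau>0$. Put $c=\sigma/(L\sqrt{\tau-1})$ and $M=\tau^{J/2}(R_\tau+c)$. There are two minibatches:

- Type A has probability $1-1/\tau$ and consists of two copies of $\frac L2(x+c)^2$.
- Type B has probability $1/\tau$ and consists of the two losses $\frac{\mu_\tau}2(x-R_\tau\pm M)^2$.

Then $f''=\mu$. The minibatch gradients at $0$ are $\sigma/\sqrt{\tau-1}$ and $-\sigma\sqrt{\tau-1}$. They have mean zero and second moment $\sigma^2$, so $x^\star=0$ and the constants are as required.

Take $\ell=0$, $x^1=0$, $\gamma_0=1/L$, $\bar\gamma=\tau^J/L$, and $\eta_k$ as in (9). Since $\alpha_k\le1/(2L)$, the iterates stay in $(-c,R_\tau)$. On type A, both methods have $p_k=1/L$. On type B,
$$p_k^{\mathrm{StoP}}\ge p_k^{\mathrm{GraD}}=\frac1L\Big(1+\frac{M^2}{(x^k-R_\tau)^2}\Big)\ge\bar\gamma.$$

Both methods therefore follow (9) with $w=\tau\mathbf 1_{\mathrm B}$. By the proof of Theorem 1(c), they converge almost surely to
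$$R_\tau\cdot\frac{J(1-1/\tau)\mu_\tau}{\mu+J(1-1/\tau)\mu_\tau},$$
which exceeds $R$ for large $J$. For StoP, each minibatch loss can also be regarded as a single sample with lower bound $0$.

If $\mu_\tau\le0$, carry out the construction and run the methods with a smaller smoothness constant $L'\in[\mu,L)$. Choose it so that $L'-\tau(L'-\mu)$ is positive and sufficiently small. ∎

### A.4 Proof of Theorem 3

We use only (3), so we may assume that $\tau=1+\eta/(2\kappa)\le3/2$. Then $\mu_\tau=(\tau-\eta/2)\mu$.

Consider an iteration with $r_k:=\|x^k\|>R$. Put
$$s_k=\nabla F(0,\xi^k),\qquad\Delta_k=F(0,\xi^k)-\ell(\xi^k),\qquad D_k=F(0,\xi^k)-F(x^k,\xi^k)+\langle g^k,x^k\rangle.$$
By (3),
$$r_{k+1}^2\le r_k^2-2\alpha_k\langle g^k,x^k\rangle+2\eta\alpha_k\big(\langle g^k,x^k\rangle-D_k+\Delta_k\big)\le r_k^2(1-\alpha_kY_k),$$
where $Y_k=A_k+Z_k-2\eta\Delta_k/R^2$ and
$$A_k=\frac{2(1-\eta)\langle g^k-s_k,x^k\rangle+2\eta D_k}{r_k^2},\qquad Z_k=\frac{2(1-\eta)\langle s_k,x^k\rangle}{r_k^2}.$$

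Assumptions 1 and 2 give $A_k\le(2-\eta)L$ and $\mathbb E_kA_k\ge(2-\eta)\mu$. Also, $\mathbb E_kZ_k=0$. Since $\sigma^2\le2L\nu$ and $\omega<1$,
$$\mathbb E_kZ_k^2\le\frac{8(1-\eta)^2L\nu}{R^2}\le v^2,\qquad v:=\frac{(1-\eta)\mu}{\sqrt{\tau-1}}.$$

Choose
$$t_0=\frac{(2-\tau)v}{2\sqrt{\tau-1}}=\frac{(2-\tau)(1-\eta)L}{\eta},\qquad t=(2-\eta)L+t_0.$$
The elementary bound of Scarf (1958) gives
$$\mathbb E_k(t_0-Z_k)_+=\tfrac12\big(t_0+\mathbb E_k|t_0-Z_k|\big)\le\tfrac12\Big(t_0+\sqrt{t_0^2+v^2}\Big)=\frac v{2\sqrt{\tau-1}}.$$
Thus $t_0-\tau\,\mathbb E_k(t_0-Z_k)_+\ge-(1-\eta)\mu$. Moreover,
$$(t-Y_k)_+\le\big((2-\eta)L-A_k\big)+(t_0-Z_k)_++2\eta\Delta_k/R^2.$$
Combining these bounds,
$$t-\tau\,\mathbb E_k(t-Y_k)_+\ge\mu\Big[(2-\eta)\big(\tau-\tfrac\eta2\big)-(1-\eta)-\tfrac{\tau\omega}2\Big]\ge\frac{\mu(1-\omega)}2.\tag{11}$$
For the last step, the bracket increases with $\tau$ and equals $\frac12(1+(1-\eta)^2-\omega)$ at $\tau=1$.

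Let $\Lambda(a)=a/R^2$ for $0\le a\le R^2$, and $\Lambda(a)=1+\log(a/R^2)$ for $a\ge R^2$. This function is nonnegative and concave, so $\Lambda(r_{k+1}^2)\le\Lambda(r_k^2)-\alpha_kY_k$.

Define $V_k=\Lambda(r_k^2)+t\alpha_{k-1}\ge0$. By (5), (11) and $\alpha_{k-1}\ge\eta/L$, on the event $\{k\le K_R\}$ we have
$$\mathbb E_kV_{k+1}\le V_k-\frac{\eta(1-\omega)}{2\kappa}.$$
Summing for the stopped process gives $\mathbb EK_R\le2\kappa V_1/(\eta(1-\omega))$. Finally, $t\alpha_0\le2L\gamma_0$. ∎

### A.5 Proof of Theorem 4

For StoP, take the deterministic loss $F(x)=\frac12(x_1^2+2x_2^2+1)$ on $\mathbb R^2$, with $\ell=0$. Start on the first axis, which is invariant. There $\eta p=1+x^{-2}$.

For GraD, take $f(x,\xi_i)=\frac12(x-\xi_i)^2$ on $\mathbb R$, with independent uniform signs $\xi_i$ and $\ell=0$. If $\bar\xi$ is the minibatch mean, then
$$g=x-\bar\xi,\qquad\eta p=\frac12\Big(1+\frac{1-\bar\xi^2}{(x-\bar\xi)^2}\Big).$$
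Suppose for now that every minibatch mean is zero.

In both cases, $\tau=5/4$, $\alpha_0=1/2$, $x^{k+1}=(1-\alpha_k)x^k$, and $\eta p_k>1/(2(x^k)^2)$ whenever $x^k\neq0$. Let
$$\hat\alpha_k=\tfrac12(5/4)^k,\qquad P_k=\prod_{1\le j<k}(1-\hat\alpha_j).$$
No $\hat\alpha_k$ equals $1$, so $P_k\ne0$, and $\hat\alpha_kP_k^2$ eventually increases to infinity. For all large $K$, its maximum over $k\le K$ is attained at $K$, and
$$x^1:=(2\hat\alpha_KP_K^2)^{-1/2}\le1.$$

For $k\le K$, we then have $\hat\alpha_k\le1/(2(P_kx^1)^2)$. By induction, $x^k=P_kx^1$ and $\alpha_k=\hat\alpha_k$ for these $k$. Consequently,
$$(x^{K+1})^2=\frac{(\hat\alpha_K-1)^2}{2\hat\alpha_K},$$
which exceeds $B$ for large $K$. This proves the claim for StoP.

For GraD, fix such a $K$ and $x^1$. The iterate $x^{K+1}$ is a function of the $K$ minibatch means that is continuous at zero. These means tend to zero in probability as $n\to\infty$, so Fatou's lemma proves the claim for large $n$.

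Horváth et al. (2022) take their first step with $\alpha_0$. Including $j=0$ in the product $P_k$ covers that convention. ∎

### A.6 Proof of Theorem 5

After subtracting $\ell$, we have $F\ge0=F(0,\xi)$. By (3), convexity and $\eta\le1/2$,
$$\|u_k\|^2\le\langle u_k,x^k\rangle,\qquad\|u_k\|\le\|x^k\|,\qquad\mathbb E_k\langle u_k,x^k\rangle\ge\rho\|x^k\|^2.\tag{12}$$
Put
$$\lambda=\frac\beta{1-\beta},\qquad b_k=\tau\alpha_{k-1},\qquad d_k=1-\frac{\alpha_k}{b_k}\in[0,1),\qquad\delta_k=\mathbb E_kd_k.$$
The relative drops $d_k$ have a limited total:
$$\sum_{k\le K}d_k\le\sum_{k\le K}\log\frac{b_k}{\alpha_k}\le K\log\tau+\log(L\gamma_0).\tag{13}$$
We construct a Lyapunov function that contracts up to an error proportional to $\delta_k$.

**Step 1: The quadratic part.** Let $Q_k=\|z_k\|^2+\frac12\|y_k\|^2$. Then
$$\|x^k\|^2\le3Q_k,\qquad\|x^k\|\|y_k\|\le3Q_k,\qquad Q_k\le2\|x^k\|^2+4\|y_k\|^2.\tag{14}$$
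Expanding (4) and using (12),
$$Q_{k+1}\le Q_k-\tfrac{1-\beta}2\|y_k\|^2-\tfrac12\langle u_k,x^k\rangle-3\lambda\langle u_k,x^k-x^{k-1}\rangle.\tag{15}$$

**Step 2: A Lipschitz envelope.** Since $b_k$ is unbounded, we replace $b_kF$ by its Pasch–Hausdorff envelope
$$h_{b,G}(x,\xi)=\min_v\{bF(v,\xi)+G\|x-v\|\}.$$
This function is $G$-Lipschitz in $x$, lies in $[0,G\|x\|]$, and is nondecreasing in $b$ and $G$. It also satisfies $h_{\tau b,G}\le\tau h_{b,G}$.

Suppose that $b\|\nabla F(x,\xi)\|\le G$. For all $v$ and $x'$, convexity and the Cauchy–Schwarz inequality give
$$bF(v,\xi)+G\|x'-v\|\ge bF(x,\xi)+b\langle\nabla F(x,\xi),x'-x\rangle.$$
In this case, therefore, $h_{b,G}(x,\xi)=bF(x,\xi)$, and $b\nabla F(x,\xi)$ is a subgradient of the envelope at $x$. Increasing $G$ does not change this value.

In general, for $G>0$, the minimizing $v$ satisfies $\|x-v\|\le\|x\|$. Hence
$$h_{b,G'}(x,\xi)\le h_{b,G}(x,\xi)+(G'-G)_+\|x\|\,\mathbf 1\{b\|\nabla F(x,\xi)\|>G\}.\tag{16}$$
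For $x=0$, inequality (16) also holds with $G=0$.

Set $G_k=2\|x^k\|$, and define
$$h_k=h_{b_k,G_k}(\cdot,\xi^k),\qquad H_k=\mathbb E_\xi\,h_{b_k,G_k}(\cdot,\xi).$$
We claim that, for every $x'$,
$$\langle u_k,x^k-x'\rangle\ge h_k(x^k)-h_k(x')-6d_k\|x^k\|\|x^k-x'\|.\tag{17}$$

If $d_k\le1/2$, then $b_k\|g^k\|\le2\|u_k\|\le G_k$. So $b_kg^k$ is a subgradient of $h_k$ at $x^k$, and $\|b_kg^k-u_k\|\le2d_k\|x^k\|$. This gives (17).

If $d_k>1/2$, the Lipschitz bound and (12) give
$$|\langle u_k,x^k-x'\rangle|+|h_k(x^k)-h_k(x')|\le3\|x^k\|\|x^k-x'\|,$$
and (17) follows again.

**Step 3: Contraction.** Split $\frac12\langle u_k,x^k\rangle$ in (15) into two equal parts. Bound one by (12), and the other by (17) with $x'=0$. Bound the last term of (15) by (17) with $x'=x^{k-1}$. By (14), the two error terms total at most $(4.5+54)d_kQ_k$, and
$$\mathbb E_kQ_{k+1}+\big(3\lambda+\tfrac14\big)H_k(x^k)\le\big(1-\tfrac\rho8+59\delta_k\big)Q_k+3\lambda H_k(x^{k-1}).\tag{18}$$

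Next we update the parameters of the envelope. We have $b_{k+1}\le\tau b_k$ and
$$(G_{k+1}-G_k)_+\|x^k\|\le2(1-\beta)(\|y_k\|+\|x^k\|)\|x^k\|\le12(1-\beta)Q_k.$$
The event $b_k\|g^k\|>G_k$ forces $d_k>1/2$, so its conditional probability is at most $2\delta_k$. Averaging (16) over a fresh $\xi$ thus gives
$$H_{k+1}(x^k)\le\tau\big(H_k(x^k)+24(1-\beta)\delta_kQ_k\big).\tag{19}$$

Define
$$V_k=Q_k+\tau^{-1}\big(3\lambda+\tfrac14\big)H_k(x^{k-1}).$$
Since $(3\lambda+\frac14)(1-\beta)\le3$, we also have $3\lambda\le(1-\frac\rho{12})(3\lambda+\frac14)$. Combining (18) and (19),
$$\mathbb E_kV_{k+1}\le\big(1-\tfrac\rho8+131\delta_k\big)Q_k+3\lambda H_k(x^{k-1})\le\tau e^{131\delta_k-\rho/12}\,V_k.\tag{20}$$

**Step 4: The total error.** On $[0,1]$ we have $e^{-d}\le1-d/2$, so $\mathbb E_ke^{-d_k}\le e^{-\delta_k/2}$. By this and (20), both
$$\exp\sum_{k\le K}\Big(\frac{\delta_k}2-d_k\Big)\qquad\text{and}\qquad V_{K+1}\prod_{k\le K}\big(\tau e^{131\delta_k-\rho/12}\big)^{-1}$$
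are nonnegative supermartingales. Apply Ville's inequality to each, and use (13). With probability at least $1-2\zeta$, for all $K$,
$$\sum_{k\le K}\delta_k\le2K\log\tau+2\log\frac{L\gamma_0}\zeta,\qquad V_{K+1}\le\Big(\frac{L\gamma_0}\zeta\Big)^{263}\tau^{263K}e^{-\rho K/12}\,V_1.$$

Finally, $263\log\tau\le\rho/24$ and $\|x^{K+1}\|^2\le3V_{K+1}$. Since $H_1(x^0)\le2\|x^1\|^2$, we also have $V_1\le7\|x^1\|^2/(1-\beta)$. ∎

### A.7 Proof of Corollary 6

By convexity of $t\mapsto2^t$, we have $\tau-1\le n/N$. Also, $\sigma^2=\sigma_1^2/n$. In the notation of (10), this gives $\|\mathbb E[ws]\|\le\sigma_1/\sqrt N$.

The variable $a$ is an average of $n$ independent variables in $[0,L]$ with a common mean $\bar a\ge\mu$. Hence $\operatorname{Var}(a)\le L\bar a/n$, and
$$\mathbb E[wa]\ge\bar a-\sqrt{\operatorname{Var}(w)\operatorname{Var}(a)}\ge\bar a-\sqrt{L\bar a/N}\ge\mu\big(1-\sqrt{\kappa/N}\big).$$
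The first bound follows from (10) and Theorem 1(b).

The second bound follows in the same way from
$$\|\mathbb E[ws]\|=\|\mathbb E[(\tau-w)s]\|\le\frac{nG_1}N,\qquad\mathbb E[wa]\ge\mu_\tau\ge\mu-\frac{nL}N.\qquad∎$$
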